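# Agnostic Learning Requires Queries of Polynomial Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that asks for labels may have to stay close to its data, because labelers cannot judge unnatural inputs. With unrestricted queries, parities and decision trees are agnostically learnable in polynomial time under the uniform distribution. Awasthi, Feldman and Kanade (2013) showed that queries within constant Hamming distance of the examples add no power to polynomial-time agnostic learners, and left logarithmic distance open. We settle this problem by simulating the whole neighborhood of an example from a single random example. For parities of logarithmic degree, conjunctions and decision trees, polynomial-time agnostic learning at logarithmic radius is equivalent to learning with no queries. At radius $r$ and accuracy $\varepsilon=e^{-\ell}$, we prove a lower bound of $n^{\Omega(\ell/\log(r/\ell))-O(1)}$. It is unconditional for statistical learners, and holds for all learners if noisy sparse parities are hard. It excludes every radius $n^{o(1)}$, and its exponent is optimal up to a constant factor.

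## 1 Introduction

Membership queries let a learner request the label of any input. They are rarely used, partly because the inputs that algorithms construct mean nothing to human labelers [15]. Awasthi, Feldman and Kanade [2] therefore proposed *$r$-local queries*, which change at most $r$ of the $n$ attributes of a random example. A physician who cannot assess a synthetic record may still assess a real one with a few entries edited. When labels are noiseless, radius $O(\log n)$ is enough to learn sparse polynomials and decision trees under the uniform distribution [2].

Queries are especially valuable in *agnostic* learning, where labels are arbitrary and the learner competes with the best concept in a class. Consider finding the best parity of $\log n$ attributes. The known algorithms that use only random examples take time $n^{\Omega(\log n)}$. With queries, polynomial time suffices [9, 14], and this extends to decision trees [10]. However, these algorithms change a constant fraction of an example's attributes. Awasthi et al. proved that queries of constant radius can be removed from any efficient agnostic learner, and asked whether radius $O(\log n)$ suffices for parities of logarithmic degree. Their reduction loses a factor $n^{\Theta(r)}$, which at that radius is the cost of exhaustive search.

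This paper asks: *how far from its data must an efficient agnostic learner go?* We make four contributions. First, we give a reduction that removes local queries from a learner for any class. It perturbs the inputs by noise, and at any constant noise rate it loses only $2^{O(r)}$. Second, we answer the question of [2]: a learner with logarithmic radius and running time $\mathrm{poly}(n,1/\varepsilon)$ exists only if one exists with no queries. Third, we prove unconditionally that statistical learners of polynomial complexity need radius $n^{\Omega(1)}$, even for conjunctions. Finally, we prove lower bounds for all learners, assuming the hardness of either sparse or ordinary parities with noise.

## 2 Setting

We review agnostic learning in Section 2.1 and local queries in Section 2.2. Section 2.3 defines the classes covered by our lower bounds.

Let $X=\{-1,1\}^n$. We write $xv$ for the coordinatewise product and $|v|$ for the number of entries equal to $-1$, so $|xx'|$ is the Hamming distance. Let $\langle f,g\rangle=\mathbb E[f(x)g(x)]$ for uniform $x$, let $\chi_S(x)=\prod_{i\in S}x_i$, and let $\hat g(S)=\langle g,\chi_S\rangle$.

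### 2.1 Agnostic Learning

A *source with mean* $g:X\to[-1,1]$ produces independent examples $(u,y)$, where $u$ is uniform, $y\in\{-1,1\}$ and $\mathbb E[y\mid u]=g(u)$. For a class $\mathcal C$ of $\pm1$-valued functions, let
$$\mathrm{opt}(g)=\max_{c\in\mathcal C}\langle c,g\rangle .$$
A hypothesis $h:X\to\{-1,1\}$ is *$\varepsilon$-optimal* for $g$ if $\langle h,g\rangle\ge\mathrm{opt}(g)-\varepsilon$. It need not belong to $\mathcal C$. The class is *efficiently agnostically learnable from random examples* if, for every source, such an $h$ can be found with probability $2/3$ in time $\mathrm{poly}(n,1/\varepsilon)$.

### 2.2 Local Queries

Let $r\ge1$ be an integer. The *view* $V_f(x)$ of $f:X\to\{-1,1\}$ consists of $x$ and all values of $f$ within distance $r$ of $x$.

**Definition 1.** An *$(r,\varepsilon)$-local learner* for $\mathcal C$ receives $m$ uniform points and may adaptively query any value in their views. For every $f:X\to\{-1,1\}$, it outputs a circuit that is $\varepsilon$-optimal for $f$ with probability at least $2/3$.

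A *statistical* $(r,\varepsilon)$-local learner has the same goal, but accesses $f$ only through averages. It submits a $[-1,1]$-valued function $\phi$ of a view and receives $\mathbb E_x\phi(V_f(x))$, up to an adversarial error called the *tolerance*. The function $\phi$ may read the whole view and need not be efficiently computable.

### 2.3 Rich Classes

**Definition 2.** A class is *$k$-rich* if $\mathrm{opt}(g)\ge2^{-|S|-2}|\hat g(S)|$ for all $g$ and all $|S|\le k$.

A class that contains the signed parities $\pm\chi_S$ of degree at most $k$ is clearly $k$-rich. So is a class that contains the constants and the conjunctions of at most $k$ literals (Lemma 4). This covers conjunctions, juntas, decision trees, DNF formulas and halfspaces. We count both constants as conjunctions.

## 3 Algorithm

We want to run a local learner when only a source is available. We cannot pass it the examples and invent the labels of their neighbors, because a uniform example of a fixed function looks just like its neighbors. The solution in [2] places the true labels on a code of distance greater than $2r$, so each view contains at most one of them. But such a code occupies at most a $1/\binom nr$ fraction of the cube.

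We instead let many points share one label. Fix $\rho\in(0,1)$ and let
$$q=\frac{1-\rho}2,\qquad \kappa=\frac{1+\rho}{1-\rho},\qquad Z=\sum_{a=-3r}^{3r}\kappa^a .$$
Let $\mu(v)=q^{|v|}(1-q)^{n-|v|}$. For $v\sim\mu$, the point $uv$ *interleaves* $u$ with a uniform string: each coordinate is copied from $u$ with probability $\rho$ and is uniform otherwise. The noise operator $T_\rho g(x)=\mathbb E_v\, g(xv)$ multiplies $\hat g(S)$ by $\rho^{|S|}$.

Our simulator turns one example into one view.

**Algorithm 1** `Interleave`

1. **Input:** an example $(u,y)$ and parameters $r,\rho$.
2. Draw $M\sim\mathrm{Poisson}(1)$.
3. For $j\le M$, independently draw $v_j\sim\mu$ and $a_j\in\{-3r,\dots,3r\}$ with $\Pr[a_j=a]=\kappa^a/Z$.
4. If exactly one index $j$ has $|a_j|\le r$, set $x=uv_j$. Otherwise set $x=u$.
5. Give $x$ to the learner.
6. On a query $xz$ with $|z|\le r$, compute $\Delta_j=|zv_j|-|v_j|+a_j$ for all $j$.
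7. If some $j$ has $\Delta_j=0$ and $|\Delta_i|>2r$ for all $i\ne j$, answer $y$.
8. Otherwise answer with a fair coin, which is stored for repeated queries.

The simulator works in three stages. Lines 2–3 draw the Hamming spheres that pass near $x$. Sphere $j$ has center $xv_j$ and radius $|v_j|-a_j$. Lines 4–5 position $x$ so that the only sphere whose label can be seen is centered at $u$. Lines 6–8 give this label to the points of that sphere that are far from all other spheres.

We run an independent copy for each example of the learner, and send each query to the first copy whose ball contains it. Each step takes $\mathrm{poly}(n)$ time. We assume exact sampling. Truncation and rounding to $\mathrm{poly}(n)$ bits fit within the slack of our probability bounds.

## 4 Analysis

Section 4.1 removes queries from a learner, and Section 4.2 derives lower bounds. We interpret the results in Section 4.3. Each statement is followed by the idea of its proof, and the Appendix has the complete proofs.

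### 4.1 Removing Queries

**Theorem 1.** *Let $\mathcal C$ be any class with an $(r,\varepsilon)$-local learner that uses $m\ge1$ examples, where $\varepsilon\le1$. Suppose that $r\le\rho n/24$ and $\rho^2n\ge32\ln(100m/\varepsilon)$. When run through `Interleave` on $m$ examples from a source with mean $g$, the learner outputs $h$ such that, with probability at least $3/5$,*
$$\langle h,T_\rho g\rangle\ \ge\ \mathrm{opt}(T_\rho g)-60\,r\kappa^{3r}\varepsilon .$$

*Proof idea.* We scatter labeled spheres over the cube to define one random Boolean function. Its mean is a multiple of $T_\rho g$, and `Interleave` samples its view exactly. Independent examples are almost never near a common sphere, so their views are almost independent.

**Theorem 2.** *Let $\mathcal C$ be one of the following classes:*

- *signed parities of degree at most $k(n)=O(\log n)$;*
- *juntas on $k(n)=O(\log n)$ variables;*
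- *conjunctions;*
- *decision trees with at most $s(n)$ leaves, where $n<s(n)\le\mathrm{poly}(n)$.*

*Then $\mathcal C$ has an $(O(\log(n/\varepsilon)),\varepsilon)$-local learner running in time $\mathrm{poly}(n,1/\varepsilon)$ if and only if it is efficiently agnostically learnable from random examples.*

*Proof idea.* For a small constant $\rho$, both $\kappa^{3r}$ and the damping of coefficients of logarithmic degree are polynomial. Theorem 1 then gives a weak learner, which we boost.

### 4.2 Lower Bounds

In this section $n$ is sufficiently large, and
$$\frac1n\le\varepsilon\le\frac1e,\qquad \ell=\ln\frac1\varepsilon,\qquad \ell\le r\le n^{1/3},\qquad k=\left\lfloor\frac{\ell}{2\ln(144r/\ell)}\right\rfloor-2\ \ge1 .\tag{1}$$
A learner of radius less than $\ell$ is covered by taking $r=\lceil\ell\rceil$.

**Theorem 3.** *Under (1), a statistical $(r,\varepsilon)$-local learner for a $k$-rich class that makes $Q$ queries of tolerance $\xi$ satisfies $Q/\xi^2\ge\binom nk/100$.*

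*Proof idea.* A view is generated from one example, so a statistical query about views is a statistical query about examples. Parities are orthogonal, so each query excludes few of them.

Lower bounds for unrestricted algorithms require an assumption. In the *noisy $k$-parity problem with bias $\theta$*, the source has mean $\theta\chi_S$ with $|S|=k$, and $S$ must be found with probability $1/2$.

**Assumption A (sparse parities).** There is $c_0>0$ such that, for $k\le\log n$ and large $n$, noisy $k$-parity with bias $1/2$ requires time $n^{c_0k}$.

**Assumption B (subexponential LPN with exponent $b\in(1/2,1)$).** Let $G$ be a uniform matrix over $\mathbb F_2$ with $d$ columns and at most $2^{d^b}$ rows. Let $z$ be uniform and let $e$ have independent $\mathrm{Bernoulli}(1/4)$ entries. For large $d$, no algorithm of time $2^{d^b}$ distinguishes $(G,Gz+e)$ from uniform with advantage $2^{-d^b}$.

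Both assumptions are standard. The known algorithms take time $n^{\Theta(k)}$ [18] and $2^{O(d/\log d)}$ [6], respectively.

**Theorem 4.**

*(a) Under Assumption A and (1), an $(r,\varepsilon)$-local learner for a $k$-rich class needs time $n^{c_0k-O(1)}$. In particular, no $(\log n)$-rich class has a polynomial-time $(n^{o(1)},1/n)$-local learner.*

*(b) Under Assumption B, for every constant $0<\alpha<2-1/b$, no $(\log n)$-rich class has a polynomial-time $(r,1/n)$-local learner with $r\le\exp((\ln n)^\alpha)$.*

*Proof idea.* Theorem 1 gives a circuit with a large coefficient at the hidden set, and we can query this circuit anywhere. For (b), we also reduce LPN to noisy $k$-parity with bias $2^{-k}$.

A variant of the search in [14] shows that the exponents in Theorems 3 and 4(a) have the right order.

**Proposition 5.** *For $1/n\le\varepsilon\le1/e$ and $36\ell\le r\le n$, signed parities have an $(r,\varepsilon)$-local learner with running time $n^{O(1+\ell/\ln(r/\ell))}$. It can also be run as a statistical learner with tolerance $1/\mathrm{poly}(n)$.*

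### 4.3 Discussion

Three remarks help to place these results. First, consider parities of degree at most $\log n$ and $\varepsilon=1/n$. Their complexity is given below, unconditionally for statistical learners and under Assumption A for all learners.

| Radius | Complexity |
|---|---|
| $O(\log n)$ | $n^{\Theta(\log n)}$, as with no queries |
| $(\log n)^C$, for constant $C>1$ | $n^{\Theta(\log n/\log\log n)}$ |
| $n^{o(1)}$ | superpolynomial |
| $n^{\Omega(1)}$ | polynomial |

Second, Theorem 2 concerns time polynomial in both $n$ and $1/\varepsilon$. It does not say that local queries are useless at a fixed accuracy, where Proposition 5 is efficient.

Third, Theorem 1 applies to every class and every noise rate. Its benchmark is the best concept evaluated on noisy inputs, as in smoothed agnostic learning [7]. At noise rate $q=\delta/n$, the benchmark is within $2\delta$ of $\mathrm{opt}(g)$ and the loss is $(n/\delta)^{O(r)}$. This recovers the constant-radius theorem of [2].

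## 5 Related Work

The closest work is Awasthi et al. [2], which introduced the model and proved the equivalence for constant radius. To our knowledge, no later work extended that equivalence to logarithmic radius under the uniform distribution.

Bary-Weisberg et al. [4] showed that even large radii do not help to learn automata and DNF formulas under arbitrary distributions. Angluin and Kharitonov [1] and Feldman [8] removed unrestricted queries in distribution-free settings, and Lange and Qiao [16] proved limits on queries in testable learning. In these models the learner must cope with distributions other than the uniform one. Our learner faces only the uniform distribution, where unrestricted queries give efficient algorithms [9, 10, 14].

Our random function is related to padded decompositions of metric spaces [3], and its exclusion rule resembles Matérn thinning [17]. We choose the intensities of the spheres so that the mean of the function is exactly proportional to $T_\rho g$.

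Several supporting arguments are adapted from earlier work. Theorem 2 uses the booster of Kalai and Kanade [13], and Theorem 3 uses the orthogonality argument of Blum et al. [5]. The passage from dense to sparse secrets in Theorem 4(b) is analogous to one for learning with errors [11]. Proposition 5 uses the estimator of [14]. Isolating an atom by a few coordinates also appears in population recovery [19].

## 6 Conclusions

We showed how to simulate a local view from one random example. As a result, logarithmic radius does not make sparse parities, conjunctions or decision trees efficiently agnostically learnable unless they already are. Under Assumption A, polynomial radius is necessary.

Two problems remain. First, our hard functions are far from the class. So the results do not decide whether noiseless DNF formulas are learnable in polynomial time at logarithmic radius, which is also asked in [2]. They only rule out, under either assumption, the usual route through an agnostic parity learner. Second, we determine the exponent only up to a constant factor.

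## A Appendix

We first define a random function $\mathbf f$, which is used only in the analysis. A *sphere* is a triple $(u,\sigma,y)$ with center $u\in X$, radius $\sigma\in\{-3r,\dots,n+3r\}$ and label $y\in\{-1,1\}$. Its *gap* at $x$ is $|xu|-\sigma$. The gap changes by at most $r$ when $x$ moves by distance $r$.

Let $\Pi$ contain an independent Poisson number of copies of each sphere, with mean
$$\lambda(u,\sigma,y)=\frac{q^\sigma(1-q)^{n-\sigma}}{Z}\cdot\frac{1+yg(u)}2 .$$
Copies count as different spheres. A sphere of $\Pi$ *owns* $x$ if its gap at $x$ is $0$ and the gaps of all other spheres of $\Pi$ at $x$ exceed $2r$ in absolute value. Let $\mathbf f(x)$ be the label of the owner of $x$, or an independent fair coin if $x$ has no owner.

Let $N(x)$ be the set of all spheres whose gap at $x$ lies in $[-3r,3r]$. Define
$$\Lambda=\frac1Z\sum_{|a|\le2r}\kappa^a\le1,\qquad \gamma=\frac{e^{-\Lambda}}Z,\qquad F=\gamma T_\rho g,\qquad \beta=e^{-\rho^2n/16}.$$
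Since $Z\le7r\kappa^{3r}$, we have
$$3/\gamma\le60\,r\kappa^{3r}.\tag{2}$$

**Lemma 1.** *For every $x$, $\mathbb E\,\mathbf f(x)=F(x)$. For uniform $x$, the view $V_{\mathbf f}(x)$ has the same law as the view that `Interleave` produces from one example of the source.*

*Proof.* Write a sphere of $N(x)$ as $(xv,|v|-a,y)$, where $v\in X$ and $|a|\le3r$. Its intensity is
$$\mu(v)\cdot\frac{\kappa^a}Z\cdot\frac{1+yg(xv)}2 .\tag{3}$$
These intensities sum to $1$. Hence the list $(v_j,a_j)_{j\le M}$ of the spheres of $\Pi$ in $N(x)$ is distributed as in lines 2–3, independently of $x$. Given the list and $x$, the labels $y_j$ are independent with means $g(xv_j)$.

The point $x$ is owned when exactly one sphere has $|a_j|\le2r$ and that sphere has $a_j=0$. This has probability $e^{-\Lambda}/Z=\gamma$. Given this event, the owner has $v_j\sim\mu$. This proves the first claim.

Now let $|z|\le r$. A sphere outside $N(x)$ has absolute gap greater than $2r$ at $xz$, so it does not affect ownership of $xz$. Sphere $j$ has gap $\Delta_j$ at $xz$. Thus line 7 tests ownership correctly.

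If sphere $j$ owns $xz$, then $|a_j|\le r$ and $|a_i|>r$ for all $i\neq j$. So the only label that can appear in the view is that of the index $j$ in line 4. If there is no such index, the view consists of a uniform $x$ and fair coins, as in the simulator. Otherwise $j$ is determined by the list. Given the list, $u=xv_j$ is uniform and $y_j$ has conditional mean $g(u)$. Thus $(u,y_j)$ is an example of the source and $x=uv_j$, as in the simulator. ∎

**Lemma 2.** *Let $r\le\rho n/24$, and let $x_1,\dots,x_m$ be independent and uniform. Then $(V_{\mathbf f}(x_i))_{i\le m}$ is within total variation distance $2m^2\beta$ of $m$ independent outputs of `Interleave`.*

*Proof.* Let $N_i=N(x_i)$. Draw a sphere of $N_1$ according to (3), with center $u=x_1v$. It lies in $N_2$ only if
$$|x_2u|-|v|\le6r\le\rho n/4 .$$
The two terms on the left are independent binomials, and their difference has mean $\rho n/2$. Hoeffding's inequality for $2n$ variables gives $\mathbb E\,\lambda(N_1\cap N_2)\le\beta$. Since $2r\le n/12$, the balls of radius $r$ around $x_1$ and $x_2$ meet with probability at most $e^{-25n/72}\le\beta$.

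Condition on all $x_i$. Define a Poisson process $\Pi_i$ on $N_i$ by using $\Pi$ on $N_i\setminus\bigcup_{j<i}N_j$ and a fresh independent process on the rest. Likewise, use the coins of $\mathbf f$ on the part of ball $i$ outside the earlier balls, and fresh coins on the rest. The views built from these objects are independent, and each has the law in Lemma 1.

They equal the views of $\mathbf f$ unless, for some $j<i$, the two balls meet, or $\Pi$ has a sphere in $N_i\cap N_j$, or the $i$-th fresh process has one. This has probability at most $3\binom m2\beta\le2m^2\beta$. ∎

**Lemma 3.** *Let $r\le\rho n/24$. Let $h:X\to\{-1,1\}$ be computed from the views of $\mathbf f$ at $m\ge0$ uniform points and from independent coins. Then*
$$\Pr\big[\,|\langle h,\mathbf f-F\rangle|>\varepsilon\,\big]\le16(m+2)^2\beta/\varepsilon^2 .$$

*Proof.* For two further uniform points $x,x'$,
$$\mathbb E\langle h,\mathbf f-F\rangle^2=\mathbb E\big[h(x)(\mathbf f(x)-F(x))\cdot h(x')(\mathbf f(x')-F(x'))\big].$$
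The integrand is a function of $m+2$ views and the coins, with values in $[-4,4]$. If the views were independent, its mean would be $0$ by Lemma 1. By Lemma 2, its mean is at most $8\cdot2(m+2)^2\beta$. The claim follows from Markov's inequality. ∎

**Proof of Theorem 1.** Let $c^*$ attain $\mathrm{opt}(F)$, and run the learner on $\mathbf f$. Every outcome of $\mathbf f$ is a fixed Boolean function, so $\langle h,\mathbf f\rangle\ge\langle c^*,\mathbf f\rangle-\varepsilon$ with probability at least $2/3$. Lemma 3 for $h$ and for $c^*$ gives
$$\langle h,F\rangle\ge\mathrm{opt}(F)-3\varepsilon\tag{4}$$
with probability at least $2/3-32(m+2)^2\beta/\varepsilon^2$.

Event (4) depends only on $h$. By Lemma 2, its probability falls by at most $2m^2\beta$ when the views come from `Interleave`. Our hypothesis gives $\beta\le(\varepsilon/100m)^2$, so the total loss in probability is below $0.04$. Divide (4) by $\gamma$ and apply (2). ∎

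**Lemma 4.** *A class that contains the constants and all conjunctions of at most $k$ literals is $k$-rich.*

*Proof.* The constants give $|\mathbb Eg|\le\mathrm{opt}(g)$. Let $A$ range over the subcubes that fix the coordinates in $S$. Since $2\cdot1_A-1\in\mathcal C$, we have $\langle1_A,g\rangle\le\mathrm{opt}(g)$. Therefore
$$|\hat g(S)|\le\sum_A|\langle1_A,g\rangle|=2\sum_A\max\{\langle1_A,g\rangle,0\}-\mathbb Eg\le(2^{|S|+1}+1)\,\mathrm{opt}(g).\qquad∎$$

Below we use two elementary bounds: $\kappa\le e^{3\rho}$ for $\rho\le1/2$, and $\ln x\le\frac32x^{1/4}$ for $x>0$.

**Proof of Theorem 2.** A learner from random examples is a local learner. For the converse, suppose that at accuracy $\varepsilon'$ the local learner has radius at most $B\ln(n/\varepsilon')$ and time at most $(n/\varepsilon')^B$, for a constant $B\ge1$. Set $\rho=1/(36B)$ and $\theta=\varepsilon/2$.

*Weak learning.* Suppose that $\langle c,g\rangle\ge\theta$ for some $c\in\mathcal C$. In all four cases, $c$ is a decision tree with at most $s=\mathrm{poly}(n)$ leaves. Some leaf subcube $A$ has $|\langle1_A,g\rangle|\ge\theta/s$, so its depth is at most $\log_2(s/\theta)$. The absolute Fourier coefficients of $1_A$ sum to $1$. Hence some set $S$ of variables on the path to $A$ has $|\hat g(S)|\ge\theta/s$.

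The class is $|S|$-rich. For parities and juntas, take a tree that reads only the relevant variables, so that $\pm\chi_S\in\mathcal C$. For the other two classes, use Lemma 4. Thus
$$\mathrm{opt}(T_\rho g)\ \ge\ \tau:=\frac{\theta}{4s}\left(\frac\rho2\right)^{\log_2(s/\theta)}\ \ge\ (\varepsilon/n)^{O(1)} .$$
Apply Theorem 1 with $\varepsilon'=\tau^2/(n(180B)^2)$. We have $\kappa^{3r}\le(n/\varepsilon')^{1/4}$ and $r\le\frac32B(n/\varepsilon')^{1/4}$. So the loss is at most $90B\sqrt{n\varepsilon'}=\tau/2$.

The hypotheses of Theorem 1 hold unless $n=O(\ln(n/\varepsilon))$. In that case $2^n\le\mathrm{poly}(n/\varepsilon)$, and we solve the original problem by estimating the mean of the source at every point and taking signs.

Otherwise, with probability at least $3/5$, we obtain $h$ such that the shifts $h_v(x)=h(xv)$ satisfy
$$\mathbb E_{v\sim\mu}\langle h_v,g\rangle=\langle h,T_\rho g\rangle\ge\tau/2 .$$
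A random shift then has correlation at least $\tau/4$ with probability at least $\tau/4$. Repetition yields, with high probability, a polynomial list of candidates that contains one with correlation at least $\tau/4$.

*Boosting.* We follow [13]. Start with $H=0$, and let $\operatorname{sgn}0=1$. For an example $(u,y)$, let $w=\min\{1,e^{-yH(u)}\}$. Keep $y$ with probability $w$ and otherwise replace it by a fair coin. This gives a source with mean $g_H(u)=\mathbb E[yw\mid u]$.

For every $c\in\mathcal C$, we have $yw(c-\operatorname{sgn}H)\ge y(c-\operatorname{sgn}H)$ pointwise. Indeed, either $w=1$ or $y(c-\operatorname{sgn}H)\le0$. Therefore
$$\langle c,g_H\rangle+\langle-\operatorname{sgn}H,g_H\rangle\ \ge\ \langle c,g\rangle-\langle\operatorname{sgn}H,g\rangle .$$
Run the weak learner on $g_H$ and add $-\operatorname{sgn}H$ to its list. If $\operatorname{sgn}H$ is not $\varepsilon$-optimal, the display shows that some candidate has correlation at least $\tau/4$ with $g_H$.

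Estimate all correlations to within $\tau/16$. If no estimate reaches $3\tau/16$, output $\operatorname{sgn}H$. Otherwise take such a candidate $h'$, whose true correlation is at least $\tau/8$, and replace $H$ by $H+(\tau/8)h'$.

Let $\Phi(z)=1-z$ for $z\le0$ and $\Phi(z)=e^{-z}$ for $z>0$. Then $\Phi'(yH(u))=-w$, and $\Phi'$ is $1$-Lipschitz. So each update lowers $\mathbb E\,\Phi(yH(u))$ by at least $\tau^2/128$. This potential is nonnegative and starts at $1$, so there are at most $128/\tau^2$ updates. A union bound over the rounds finishes the proof. ∎

For the lower bounds, assume (1) and set $R=r/\ell$ and $\rho=1/(36R)$. Then $\kappa^{3r}\le\varepsilon^{-1/4}$ and $r\le\frac32R\varepsilon^{-1/4}$. The definition of $k$ gives $\sqrt\varepsilon\le(144R)^{-k-2}$. Hence
$$60\,r\kappa^{3r}\varepsilon\ \le\ 90R\sqrt\varepsilon\ \le\ \tfrac18(\rho/4)^k .\tag{5}$$
Also $R\le n^{1/3}$. So for large $n$ we have $r\le\rho n/24$ and $\beta\le e^{-\Omega(n^{1/3})}$.

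**Proof of Theorem 3.** Suppose that $Q/\xi^2<\binom nk/100$. For a query $\phi$, write its expected value on the output of `Interleave` with input $(u,y)$ as $\phi_0(u)+y\phi_1(u)$, where $|\phi_1|\le1$. Fix the learner's coins and answer every query by $\mathbb E\phi_0$. This fixes the sequence of queries and the output $h$.

Call a set $S$ of size $k$ *good* if $\hat h(S)<2^{-k-3}$ and $|\hat\phi_1(S)|\le\xi/2$ for all queries. By Parseval's identity, at most $4^{k+3}+4Q/\xi^2$ sets are not good. This is a fraction of at most $0.04+o(1)$.

Fix a good $S$ and build $\mathbf f$ from $g=\chi_S$. By Lemma 1, the true answer $\mathbb E_x\phi(V_{\mathbf f}(x))$ has mean $\mathbb E\phi_0+\hat\phi_1(S)$. By Lemma 2 with $m=2$, its variance is at most $16\beta$. So all our answers are within tolerance, except with probability $64Q\beta/\xi^2$. This is $o(1)$ because $\binom nk\le n^{\ln n}$.

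Apply Lemma 3 with $m=0$ to $h$ and to a concept attaining $\mathrm{opt}(F)$. Except with probability $o(1)$, if $h$ is $\varepsilon$-optimal for $\mathbf f$ then (4) holds. But (4), together with (2), (5) and richness, implies
$$\rho^k\hat h(S)\ \ge\ 2^{-k-2}\rho^k-\tfrac18(\rho/4)^k\ \ge\ 2^{-k-3}\rho^k ,$$
which is false for a good $S$.

Now average over the coins, a uniform $S$ and $\mathbf f$. There is a fixed $f$ for which, with probability greater than $1/2$ over the coins, our answers are valid and $h$ is not $\varepsilon$-optimal. The oracle that returns $\mathbb E\phi_0$ when this is valid, and the true answer otherwise, defeats the learner. ∎

**Lemma 5.** *Under (1), an $(r,\varepsilon)$-local learner for a $k$-rich class with time $t\le2^{n^{1/4}}$ solves noisy $k$-parity with any bias $\theta\ge2^{-k}$ in time $t\cdot\mathrm{poly}(n)$.*

*Proof.* Theorem 1 applies for large $n$, and $T_\rho g=\theta\rho^k\chi_S$. By richness and (5), with probability at least $3/5$,
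$$\theta\rho^k\hat h(S)\ge2^{-k-2}\theta\rho^k-\tfrac18(\rho/4)^k\ge2^{-k-3}\theta\rho^k .$$
Given queries to a Boolean function $h$, the algorithm of [9, 14] lists all sets with $|\hat h(S)|\ge\delta$, with probability $0.99$, using $\mathrm{poly}(n,1/\delta)$ time and queries. Apply it to the circuit $h$ with $\delta=2^{-k-3}$. Then identify $S$ in the list by estimating correlations to within $\theta/4$ on fresh examples. Both steps are polynomial because $2^k\le n$. ∎

**Proof of Theorem 4.** (a) The time bound follows from Lemma 5 with $\theta=1/2$. If $\varepsilon=1/n$ and $r=n^{o(1)}$, then $k\to\infty$ and $k\le\log n$, which gives the second claim.

(b) We may take $r=\lfloor\exp((\ln n)^\alpha)\rfloor$. Then $k=\Theta((\ln n)^{1-\alpha})$. Let $d=\lfloor\frac k2\log_2n\rfloor$. Since $(2-\alpha)b>1$, we have $d^b=\omega(\log n)$. So Assumption B excludes distinguishers in dimension $d$ with time $\mathrm{poly}(n)$ and advantage $1/\mathrm{poly}(n)$. Write $\approx$ for indistinguishability in this sense, and work over $\mathbb F_2$.

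Let $G$ have at most $n$ rows, and let $G'$ be a further uniform matrix with $k'\le k$ rows. We claim that
$$(G,\ G',\ Gz+e,\ G'z)\ \approx\ \text{uniform}.\tag{6}$$
Given a $\{0,1\}$-valued test $D$ for (6), take an LPN instance whose last $k'$ labels are $G'z+e'$. Add fresh $\mathrm{Bernoulli}(1/4)$ noise $e''$ to these labels, run $D$, and multiply its output by $(-1)^{\sum_ie''_i}$. For each coordinate,
$$\mathbb E\big[(-1)^{e''_i}1\{e'_i=e''_i\}\big]=\tfrac12,\qquad \mathbb E\big[(-1)^{e''_i}1\{e'_i\ne e''_i\}\big]=0 .$$
So the result has mean $2^{-k'}$ times the mean of $D$ on the left side of (6). On a uniform instance, it has mean $2^{-k'}$ times the mean of $D$ on uniform inputs. Since $2^{k'}\le n$, this proves (6). By a hybrid argument, (6) extends to $\mathrm{poly}(n)$ independent pairs $(z,e)$ with the same matrices.

Now fix a uniform $G\in\mathbb F_2^{n\times d}$ with rows $G_i$, and a uniform set $S$ of size $k$. Consider four laws of $\mathrm{poly}(n)$ examples, with fresh $(z,e)$ for each example:

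- $P_0$: uniform points with independent uniform labels.
- $P_1$: examples $(Gz+e,\ w\cdot z)$, for one uniform $w\in\mathbb F_2^d$.
- $P_2$: the same, with $w=\sum_{i\in S}G_i$.
- $P_3$: noisy $k$-parity on $S$ with bias $2^{-k}$.

First, $P_0\approx P_1$ by (6) with $k'=1$.

Second, $S\mapsto\sum_{i\in S}G_i$ is a universal hash family. By the leftover hash lemma [12], $(G,\sum_{i\in S}G_i)$ is within total variation distance $\frac12\big(2^d/\binom nk\big)^{1/2}=o(1)$ of uniform. So $P_1$ and $P_2$ are within distance $o(1)$.

Third, apply (6) to the rows outside $S$ and the rows in $S$. From its last two components $(p,p')$, form the point that equals $p$ outside $S$ and $p'+e_S$ on $S$, where $e_S$ is fresh $\mathrm{Bernoulli}(1/4)$ noise. Give it the label $\sum_ip'_i$. The left side of (6) yields $P_2$. The right side yields a uniform point independent of $e_S$, labeled by its parity on $S$ plus $\sum_{i\in S}e_i$. This is $P_3$, so $P_2\approx P_3$.

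Thus no polynomial-time test separates $P_0$ from $P_3$ with constant advantage. A polynomial-time local learner would give such a test: run Lemma 5 and check the resulting parity on fresh examples. ∎

**Proof of Proposition 5.** Let $\eta=\varepsilon^2/4$ and $p=6\ell/r\le1/6$. It suffices to list all $S$ with $\hat f(S)^2\ge\eta$. We then estimate the listed coefficients and $\hat f(\emptyset)$ to within $\varepsilon/4$, and output the best signed parity.

A *node* is a pair $A\subseteq U\subseteq[n]$. It contains the sets $S$ with $S\cap U=A$. Its mass is
$$W=\sum_{S\cap U=A}\hat f(S)^2=\mathbb E_{x,z}\big[f(x)f(xz)\chi_A(z)\big],$$
where $z$ is uniform on $U$ and equals $1$ elsewhere. For $|U|\le r$, we estimate $W$ to within $p\eta/40$ by local queries or by one statistical query. For each $i\notin U$, a node has two children, which add $i$ to $U$ and decide whether $i\in A$.

Start at $U=\emptyset$, and process a node with estimate $\widehat W$ as follows.

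- If $\widehat W<\eta/2$, discard it.
- Otherwise, if both children for some $i$ have estimates at least $2p\widehat W$, recurse on these two.
- Otherwise, for every $i\notin U$ choose a *light* child, whose estimate is below $2p\widehat W$. List the unique set of the node that lies in no chosen light child, and recurse on all chosen light children.

A retained node has $W\ge\eta/4$, so the estimation error is at most $pW/10$. In the second case, both children have mass at least $pW$, and hence at most $(1-p)W$. A light child has mass at most $3pW\le(1-p)W$. So retained nodes have depth at most $\ln(4/\eta)/p\le5r/6$, and all queries are $r$-local.

A node that contains a set with $\hat f(S)^2\ge\eta$ is never discarded. Such a set is either listed or passed to a child, so it is eventually listed.

A path to a retained node has at most $L=5\ell/\ln(r/(18\ell))$ light steps. Weight the mass of a node by $n^{-j}$, where $j$ is its number of light steps. The total weighted mass does not increase with depth, so it is at most $1$ at each depth. Thus each depth has at most $4n^L/\eta$ retained nodes. Each needs $O(n)$ estimates, and Hoeffding's inequality with a union bound makes all of them accurate with probability $2/3$. The total time is $n^{O(1+L)}$, and $L=O(\ell/\ln(r/\ell))$ because $r\ge36\ell$. ∎
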